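# On the Batch Size and Degree at Which Exact Gradients Hide Every Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient inversion is the problem of recovering training inputs from the gradient of a batch. Summing over a large batch is the usual noise-free defense, but a server that chooses the weights can often defeat it. Known lower bounds need added noise or assumptions on the law of the gradient. We determine when aggregation alone protects every example in polynomial networks.

Let a batch consist of $n$ Gaussian inputs in dimension $d$, with $n$ and $d$ polynomially related. Release the exact values of any $p$ permutation-invariant polynomials of degree $k$. For constant $k$ and $p\ll nd/\log^{2k+1}n$, we prove that no estimator gets appreciably closer to even one input than the prior mean does. The bound is uniform over architectures and weights, so it holds against a malicious server. It is tight up to logarithms, since $2nd+1$ polynomials of constant degree can reveal the whole batch. We also locate the threshold in the degree. Protection holds up to $p=n^{1-o(1)}d$ whenever $k=o(\log n)$, and it fails already at $p=d$ for some $k=O(\log n)$.

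## 1 Introduction

In federated learning, a server sends weights to its clients and receives the sum of their gradients, often through a protocol that hides the individual terms [1]. Gradient inversion attacks recover training inputs from such sums [2, 3, 4]. A batch of $n$ inputs in $\mathbb R^d$ has $nd$ unknowns, so one expects a gradient with $p\ll nd$ entries to be safe. Wang, Lee and Lei [3, Section 7.2] point to this parameter count and ask for a lower bound, or a tighter upper bound, on the width that reconstruction requires.

The count is not a proof, for two reasons. An exact real number can carry unboundedly many bits. Also, $d$ numbers suffice to store one input, which is already a breach. Malicious servers use the second fact to extract single examples from very large batches [5, 6].

We overcome both obstacles for networks with polynomial activations and Gaussian-type data.

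**Below the parameter count, an exact low-degree gradient reveals no example, whatever the weights are.** In Section 4 we show that, for constant degree, with high probability every estimate lies at distance at least

$$\sqrt d-\tilde O\big(\sqrt{1+p/n}\big)$$

from all inputs of the batch. The prior mean achieves distance about $\sqrt d$. The attacker has unlimited computation and precision, and we assume nothing about the size or conditioning of the weights. See Theorem 3, Corollary 6 and Remark 7.

**The thresholds in the number of parameters and in the degree are both attained.** In Section 5 we show that the term $p/n$ is needed, and that degree $O(\log n)$ lets a network with two neurons extract an example. We also show that querying one batch twice, adaptively, destroys the guarantee.

## 2 Related work

**Reconstruction attacks.** Gradient matching [2] was followed by attacks with guarantees, based on tensor decomposition [3] or on low rank and sparsity [4]. For trained weights, Iurada et al. [7] identify $p\gg nd$ as the regime in which random features models permit reconstruction. Shen et al. [8] prove identifiability for wide two-layer networks with polynomial activations. These results say when recovery succeeds. Failure of identifiability would not imply privacy, since all batches consistent with a gradient could share an example.

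**Malicious servers.** Chosen weights or architectures can make a few gradient entries depend on a single example [5, 6, 9]. These attacks use a sharp nonlinearity, such as a ReLU or a saturated softmax. Sending different weights to different clients also defeats aggregation [10]. We assume that the whole batch is evaluated at the same weights.

**Limits on reconstruction.** Differential privacy limits reconstruction, but requires a randomized mechanism [11]. For two-layer networks with random weights, Liu et al. [12] prove an error lower bound of order $\sigma\sqrt{d/\text{width}}$, up to logarithms, under gradient noise of level $\sigma$. That bound concerns the average over the batch and vanishes at $\sigma=0$. Noiseless privacy [13] uses the other records as noise. In this spirit, Elkordy et al. [14] bound the information leaked by secure aggregation, under distributional assumptions on the updates.

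**From polynomial maps to information.** Over finite fields, algebraic rank controls the entropy of a polynomial source [15]. Lemma 4 is a real counterpart. It rests on an image-volume estimate of the kind studied by Yomdin and Comte [16], for which we need a constant that is not exponential in the input dimension. Our reduction from one example to many is related to the random self-reducibility of polynomials [17]. Bounding the bias of a data-dependent test by mutual information follows Russo and Zou [18].

**Goal.** We seek a guarantee that holds for exact gradients, for all weights, and for every example at once. To our knowledge, none was known for nonlinear networks near the parameter count.

## 3 Background

**Notations.** We write $\gamma_N$ for the standard Gaussian measure on $\mathbb R^N$ and $|\cdot|$ for the Euclidean or Frobenius norm. For $A\subseteq[N]$, the vector $z_A$ consists of the coordinates of $z$ in $A$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line. All estimators are Borel. Randomized estimators are covered by conditioning on their coins.

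### 3.1 Aggregated statistics and tests

**Assumption 1.** Let $n,d,p,k\ge1$ be integers.

- (I) The batch $X=(x_1,\dots,x_n)$ consists of independent samples from $\gamma_d$.
- (II) The attacker observes $\Psi(X)\in\mathbb R^p$ exactly. Each coordinate of $\Psi$ is a polynomial of total degree at most $k$.
- (III) The map $\Psi$ is invariant under permutations of $x_1,\dots,x_n$.

A *test* is a Borel function $F:\mathbb R^p\times\mathbb R^d\to\mathbb R$ such that, for every $s$, the function $F(s,\cdot)$ is $1$-Lipschitz and has mean zero under $\gamma_d$. After seeing $s=\Psi(X)$, the attacker wants some $F(s,x_i)$ to be large. For instance, guessing a unit direction $u(s)$ corresponds to $F(s,x)=\langle u(s),x\rangle$. A fresh sample scores $O(1)$, and an accurate reconstruction scores about $\sqrt d$.

**The role of the assumptions.** Without (III), the map $\Psi(X)=x_1$ would be allowed. Section 5.2 shows that the degree bound is necessary. Condition (I) is relaxed in Corollary 6. A general nonsingular covariance is handled by an affine change of variables, with distances measured in the Mahalanobis norm.

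**Connection to neural networks.** Suppose a network $f_\theta$ with $p$ trainable parameters has degree at most $\ell$ in its input. Such networks are used, for example, with homomorphic encryption [19]. For every $\theta$, the gradient $\sum_i\nabla_\theta|f_\theta(x_i)-y_i|^2$ has degree at most $2\ell$ in the inputs. It is invariant under permutations of inputs with the same label.

We use the following known results.

**Theorem 2 (Classical tools).**

- **(a)** *Bézout's inequality* [20]. The common zero set in $\mathbb C^N$ of $q$ polynomials of degree at most $k$ has at most $k^q$ irreducible components. In particular, a square system has at most $k^q$ solutions with nonsingular Jacobian.
- **(b)** *Lelong's inequality* [21]. Let $W\subseteq\mathbb C^N$ be an algebraic set of pure complex dimension $v$, and let $z\in W$. The $2v$-dimensional volume of $W\cap B(z,\rho)$ is at least the volume of a ball of radius $\rho$ in $\mathbb C^v$.
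- **(c)** *Projection formulas* (the area formula and Cauchy–Binet; see [21]). The volume of a real submanifold is at most the sum of the volumes of its projections to coordinate subspaces of the same dimension. Each projection is counted with multiplicity, at the points where it is nonsingular. For a complex submanifold and complex coordinate subspaces, equality holds.
- **(d)** *Carbery–Wright* [22]. If $\Delta\neq0$ is a polynomial of degree at most $D\ge1$, then $\gamma_N\{|\Delta|\le\varepsilon\|\Delta\|_{L^2(\gamma_N)}\}\le CD\varepsilon^{1/D}$ for all $\varepsilon>0$.
- **(e)** *Talagrand* [23]. Every probability measure $\nu$ on $\mathbb R^N$ satisfies $W_2^2(\nu,\gamma_N)\le2\,\mathrm{KL}(\nu\|\gamma_N)$, where $W_2$ is the quadratic Wasserstein distance.
- **(f)** *Hypercontractivity* [24]. Let $Z,Z'$ be jointly Gaussian, each with law $\gamma_N$, with cross-covariance $\tau I$. Then $\mathbb P(Z\in E,\,Z'\in E)\le\gamma_N(E)^{2/(1+|\tau|)}$ for every Borel set $E$.

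## 4 Main result: on the impossibility of reconstructing one example

The proof has two parts. We first show that $P$ exact polynomial measurements of a Gaussian vector carry only $\tilde O(kP)$ nats about it, once $P$ coordinates are set aside. We then construct many correlated batches whose statistics are all determined by few such measurements. An attack that finds one example per batch would learn more from those measurements than they contain.

**Theorem 3 (No example can be reconstructed).** There is a universal constant $C_*$ such that the following holds under Assumption 1. For $L\ge1$, put

$$\Lambda(L)=C_*\left(L+\frac pn\Big(8+\frac{8L}{k}\Big)^{2k}\log(2ndkL)\right).$$

Then, for every $i\in[n]$:

**(i)** Every test $F$ satisfies

$$\mathbb P\Big(F(\Psi(X),x_i)\ge\sqrt{\Lambda(L)}\Big)\le e^{-L}.$$

**(ii)** Every list $\hat x_1,\dots,\hat x_K$ of functions of $\Psi(X)$ satisfies

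$$\mathbb P\Big(\min_{j\le K}|\hat x_j-x_i|\le\sqrt{d-1}-\sqrt{2\log K}-\sqrt{\Lambda(L)}\Big)\le e^{-L}.$$

**Proof.** We begin with the information bound, which needs no symmetry.

**Lemma 4 (Information in exact polynomial measurements).** Let $Q:\mathbb R^N\to\mathbb R^P$ be a polynomial map of degree at most $k$, and let $Z\sim\gamma_N$. There is a set $A\subseteq[N]$ with $|A|\le P$ such that

$$I\big(Z_{A^c};Q(Z)\big)\le CkP\log(2kN).$$

*Proof of Lemma 4.* Let $q\le P$ be the maximal rank of the Jacobian $\partial Q$. If $q=0$, take $A=\emptyset$. If $q=N$, take $A=[N]$. Assume now that $1\le q<N$.

Let $R$ consist of $q$ coordinates of $Q$ whose Jacobian has rank $q$ somewhere. Extend all polynomials to $\mathbb C^N$, and put

$$\Omega=\{z\in\mathbb C^N:\operatorname{rank}\partial R(z)=q\}.$$

Then $Z\in\Omega$ almost surely. For $B\subseteq[N]$ with $|B|=q$, let $\Delta_B=\det(\partial R/\partial z_B)$. This polynomial has degree at most $D:=kq$. Choose $A$ to maximize $\|\Delta_A\|_{L^2(\gamma_N)}$, and call the maximum $M>0$.

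We will bound $h(R(Z)\mid Z_{A^c})$ from below and $h(R(Z))$ from above. Both bounds contain $\log M$, so the scale of the coefficients cancels.

*Step 1: reduction to $R$.* The minors of $\partial Q$ of order $q+1$ vanish on $\mathbb R^N$, and hence on $\mathbb C^N$. Thus $\ker\partial Q=\ker\partial R$ on $\Omega$.

Let $W$ be an irreducible component of a complex fiber $\{R=s\}$, and suppose that $W$ meets $\Omega$. Then $W\cap\Omega$ is a complex manifold of dimension $N-q$ with tangent spaces $\ker\partial R$. It is connected, being Zariski open in an irreducible variety. Therefore $Q$ is constant on it. By Theorem 2(a), given $R(Z)$, the vector $Q(Z)$ takes at most $k^q$ values. Hence

$$I(Z_{A^c};Q(Z))\le I(Z_{A^c};R(Z))+q\log k.\tag{1}$$

*Step 2: the conditional entropy.* For almost every $z_{A^c}$, the map $z_A\mapsto R(z)$ is nonsingular almost everywhere. The conditional density of $R(Z)$ is

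$$f(s)=\sum_{z_A:\ R(z)=s,\ \Delta_A(z)\ne0}\frac{g_q(z_A)}{|\Delta_A(z)|},$$

where $g_q$ is the density of $\gamma_q$. The sum has at most $k^q$ terms. Given $s$, the preimage $z_A$ has conditional probability $g_q(z_A)/(|\Delta_A(z)|f(s))$. The entropy of this choice is at most $q\log k$, so

$$h(R(Z)\mid Z_{A^c})\ge h(Z_A)+\mathbb E\log|\Delta_A(Z)|-q\log k.$$

By Theorem 2(d),

$$\mathbb E\log\frac M{|\Delta_A(Z)|}\le\int_0^\infty\min\{1,CDe^{-u/D}\}\,du\le CD\log(2D).$$

Since $h(Z_A)\ge0$ and $D\le kN$, we obtain

$$h(R(Z)\mid Z_{A^c})\ge\log M-CD\log(2kN).\tag{2}$$

*Step 3: the minors on complex balls.* The Hermite polynomials satisfy

$$|\mathrm{He}_j(\zeta)|=\big|\mathbb E_{g\sim\gamma_1}(\zeta+\mathrm ig)^j\big|\le(|\zeta|+\sqrt j)^j.$$

Expand $\Delta_B$ in the orthonormal Hermite basis. There are at most $(N+1)^D$ terms. Cauchy–Schwarz gives, for every $B$ and every $\rho\ge1$,

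$$\sup_{z\in\mathbb C^N,\ |z|\le\rho}|\Delta_B(z)|\le M(N+1)^{D/2}(\rho+\sqrt D)^D.\tag{3}$$

*Step 4: the volume of the image.* For $\rho\ge1$, consider the open set

$$U_\rho=\{R(z):z\in\mathbb R^N\cap\Omega,\ |z|<\rho\}\subseteq\mathbb R^q.$$

We claim that

$$\operatorname{vol}_q(U_\rho)\le M(2kN\rho)^{CD}.\tag{4}$$

A real fiber can have very small volume. A complex fiber cannot, so we count points on complex fibers.

Put $\rho'=(N+1)\rho$. Let $\mathbb B\subset\mathbb C^N$ and $\mathbb B'\subset\mathbb C^{N-q}$ be the open balls of radius $\rho'$ about the origin. Define

$$\nu_B(w,s)=\#\{z\in\mathbb B:\ z_{B^c}=w,\ R(z)=s,\ \Delta_B(z)\ne0\}.$$

Fix $s\in U_\rho$, and write $s=R(z_0)$ with $z_0\in\Omega$ and $|z_0|<\rho$. The component $W$ of $\{R=s\}$ through $z_0$ has dimension $N-q$. The set $W\setminus\Omega$ is a proper subvariety, so it has zero $2(N-q)$-dimensional volume. Since $B(z_0,N\rho)\subseteq\mathbb B$, Theorem 2(b) gives

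$$\operatorname{vol}_{2(N-q)}(W\cap\Omega\cap\mathbb B)\ge\Big(\frac N{N+1}\Big)^{2(N-q)}\operatorname{vol}(\mathbb B')\ge e^{-2}\operatorname{vol}(\mathbb B').$$

The projection of this manifold to the coordinates $B^c$ is nonsingular exactly where $\Delta_B\ne0$. By Theorem 2(c),

$$e^{-2}\le\sum_{|B|=q}\frac1{\operatorname{vol}(\mathbb B')}\int_{\mathbb B'}\nu_B(w,s)\,dw\qquad\text{for all }s\in U_\rho.\tag{5}$$

Next fix $B$ and $w$. Let $R_w:\mathbb C^q\to\mathbb C^q$ be the map $R$ with $z_{B^c}=w$ held fixed, and set

$$\mathcal M=\{\zeta\in\mathbb C^q:\ (\zeta,w)\in\mathbb B,\ \det\partial R_w(\zeta)\ne0,\ \operatorname{Im}R_w(\zeta)=0\}.$$

Near each point of $\mathcal M$, the map $R_w$ is a diffeomorphism. Thus $\mathcal M$ is a real $q$-dimensional submanifold of $\mathbb R^{2q}$.

Project $\mathcal M$ to any of the at most $4^q$ real coordinate $q$-planes. The image lies in a cube of side $2\rho'$. The nonsingular preimages of a point are nonsingular solutions of the $q$ real equations $\operatorname{Im}R_w=0$ in the other $q$ coordinates. There are at most $k^q$ of them. Theorem 2(c) gives

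$$\operatorname{vol}_q(\mathcal M)\le(8k\rho')^q.$$

Let $e_1,\dots,e_q\in\mathbb C^q$ be a real orthonormal tangent frame of $\mathcal M$. By Hadamard's inequality, the Jacobian of $R_w:\mathcal M\to\mathbb R^q$ is

$$|\det\partial R_w|\cdot|\det{}_{\mathbb C}(e_1,\dots,e_q)|\le|\Delta_B|.$$

The area formula now yields

$$\int_{\mathbb R^q}\nu_B(w,s)\,ds\le(8k\rho')^q\sup_{\mathbb B}|\Delta_B|.$$

Integrate (5) over $s\in U_\rho$ and exchange the integrals. This gives

$$\operatorname{vol}_q(U_\rho)\le e^2N^q(8k\rho')^q\max_B\sup_{\mathbb B}|\Delta_B|.$$

Together with (3) at radius $\rho'$, this proves (4).

*Step 5: the unconditional entropy.* Let $\rho=\lfloor|Z|\rfloor+1$. This is a positive integer with mean at most $\sqrt N+1$, so $H(\rho)\le\log(e(\sqrt N+1))$. Almost surely $R(Z)\in U_\rho$. By (4) and Jensen's inequality,

$$h(R(Z))\le H(\rho)+\mathbb E\log\operatorname{vol}_q(U_\rho)\le\log M+CD\log(2kN).\tag{6}$$

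By (2) and (6), both entropies are finite, and their difference $I(Z_{A^c};R(Z))$ is at most $CD\log(2kN)$. Now apply (1). ∎

The next lemma turns this into a bound on tests, allowing discrete side information.

**Lemma 5.** In the setting of Lemma 4, let $J$ be a finitely valued random variable, which may depend on $Z$. Let $V:\mathbb R^N\to\mathbb R$ be a random function with $\int V\,d\gamma_N=0$ and Lipschitz constant at most $\lambda$. Suppose that $V$ and $\lambda$ are determined by $(Q(Z),J)$ and that $\mathbb E\lambda^2<\infty$. Then

$$\big(\mathbb E\,V(Z)\big)^2\le\mathbb E\lambda^2\cdot\big(CkP\log(2kN)+2H(J)\big).$$

*Proof of Lemma 5.* Let $\nu$ be the conditional law of $Z$ given $(Q(Z),J)$. Take $A$ from Lemma 4. Couple the $A^c$-marginal of $\nu$ optimally with a standard Gaussian, and extend that Gaussian by independent coordinates on $A$. By Theorem 2(e),

$$\mathbb E\,W_2^2(\nu,\gamma_N)\le2I\big(Z_{A^c};Q(Z),J\big)+2|A|\le CkP\log(2kN)+2H(J).$$

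Also $|\int V\,d\nu|\le\lambda W_2(\nu,\gamma_N)$. Take expectations and apply Cauchy–Schwarz. ∎

**Proof of (i).** Fix $t>0$, and define

$$E_j=\{X:F(\Psi(X),x_j)\ge t\}.$$

By permutation invariance, all $E_j$ have the same probability $\eta$. It suffices to show that $\eta>e^{-L}$ implies $t^2<\Lambda(L)$. Assume $\eta>e^{-L}$, and set

$$r=\lceil L^2/k\rceil,\qquad\kappa=\min\{1/\eta,\,2e^{2k}\},\qquad m=\lceil1/(\eta\kappa)\rceil.$$

Since $\eta\kappa\le1$, we have $1\le m\eta\kappa\le2$.

*Weakly correlated directions.* Draw $c_1,\dots,c_m$ independently and uniformly from $\{\pm r^{-1/2}\}^r$, and write $\tau_{ab}=\langle c_a,c_b\rangle$. For $a\ne b$,

$$\eta^{2/(1+|\tau_{ab}|)}\le\min\{\eta,\ \eta^2e^{2L|\tau_{ab}|}\},\qquad\mathbb E\,e^{2L|\tau_{ab}|}\le2e^{2L^2/r}\le2e^{2k}.$$

So $\mathbb E\,\eta^{2/(1+|\tau_{ab}|)}\le\eta^2\kappa$. We can therefore fix unit vectors $c_1,\dots,c_m$ with

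$$\sum_{a\ne b}\eta^{2/(1+|\tau_{ab}|)}\le m^2\eta^2\kappa\le2m\eta.\tag{7}$$

*Many batches from few measurements.* Let $G=(G_1,\dots,G_n)$ consist of independent $d\times r$ standard Gaussian matrices. Thus $G\sim\gamma_N$ with $N=ndr$. Define

$$X^a=(G_1c_a,\dots,G_nc_a),\qquad a\in[m].$$

Each $X^a$ has the law of $X$. The cross-covariance of $X^a$ and $X^b$ is $\tau_{ab}I$.

For $c\in\mathbb R^r$, expand in monomials of $c$:

$$\Psi(G_1c,\dots,G_nc)=\sum_{\beta_1+\dots+\beta_r\le k}c^\beta Q_\beta(G).$$

The map $Q=(Q_\beta)_\beta$ has degree at most $k$ and has $P=p\binom{r+k}k$ coordinates. It determines $\Psi(X^a)$ for every $a$, however large $m$ is.

*Running the test on all batches.* Let $J_{aj}=\mathbf 1\{X^a\in E_j\}$ and $n_j=\sum_aJ_{aj}$. Subadditivity of entropy gives

$$H(J)\le mn\eta\log(e/\eta)\le2mn\eta L.\tag{8}$$

Theorem 2(f) and (7) give

$$\mathbb E\,n_j^2\le m\eta+2m\eta=3m\eta.\tag{9}$$

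For an arbitrary tuple $G'$ of $n$ matrices of size $d\times r$, define

$$V(G')=\sum_{a,j}J_{aj}\,F\big(\Psi(X^a),G'_jc_a\big).$$

This function is determined by $(Q(G),J)$. Its Gaussian integral in $G'$ is zero, because each $c_a$ is a unit vector. Moreover,

$$|V(G')-V(G'')|\le\sum_jn_j|G'_j-G''_j|\le\lambda|G'-G''|,\qquad\lambda^2:=\sum_jn_j^2.$$

At $G'=G$, every summand with $J_{aj}=1$ is at least $t$. Hence $\mathbb E\,V(G)\ge t\,mn\eta$. Lemma 5, with (8) and (9), yields

$$t^2(mn\eta)^2\le3mn\eta\,\big(CkP\log(2kN)+4mn\eta L\big).$$

Since $1/(m\eta)\le\kappa$, it follows that

$$t^2\le12L+\frac{CkP\kappa}{n}\log(2kN).\tag{10}$$

*Simplifying the constants.* We have

$$\binom{r+k}k\le\big(e(1+r/k)\big)^k\le(2e)^k(1+L/k)^{2k}.$$

Using $\kappa\le2e^{2k}$ and $k(2e^3)^k\le64^k$, we get $kP\kappa\le2p(8+8L/k)^{2k}$. Also $r\le2L^2$, so $\log(2kN)\le2\log(2ndkL)$. Thus (10) gives $t^2<\Lambda(L)$ for a large enough universal $C_*$.

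**Proof of (ii).** Let $g\sim\gamma_d$, and apply (i) to

$$F(s,x)=\mathbb E\min_j|\hat x_j(s)-g|-\min_j|\hat x_j(s)-x|.$$

For every fixed $v$, convexity and symmetry give $\mathbb E|v-g|\ge\mathbb E|g|\ge\sqrt{d-1}$. By Gaussian concentration, $|v-g|$ is $1$-subgaussian about its mean. The expected minimum of $K$ such variables is therefore at least $\sqrt{d-1}-\sqrt{2\log K}$. This proves (ii) and the theorem. ∎

We now allow labels and an adaptive server. Suppose that labels lie in a finite set $\mathcal Y$. Suppose also that, for some $\alpha>0$ and vectors $\mu_y$, every label $y$ and Borel set $B$ satisfy

$$\alpha\,\mathcal N(\mu_y,I)(B)\le\mathbb P(x\in B,\ \text{label}=y)\le\mathcal N(\mu_y,I)(B).\tag{11}$$

This covers Gaussian classes with weights at least $\alpha$. It also covers Gaussian inputs with any labeling rule that gives each label conditional probability at least $\alpha$.

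**Corollary 6 (One-pass training with a malicious server).** In each of $T$ rounds, a server chooses a map $\varphi:\mathbb R^d\times\mathcal Y\to\mathbb R^p$ that is polynomial of degree at most $k$ in $x$. The choice may depend on earlier rounds. The server receives the exact sum $\sum_i\varphi(x_i,y_i)$ over a fresh batch of $n$ independent examples satisfying (11). At the end, it outputs $K$ candidates.

With probability at least $1-nT|\mathcal Y|\big(e^{-L}+e^{-\alpha(n-1)/8}\big)$, every candidate is at distance at least

$$\sqrt{d-1}-\sqrt{2\log K}-\sqrt{2\Lambda(L)/\alpha}$$

from each of the $nT$ inputs.

**Proof.** Fix a round, an index $i$ and a label $y$. Condition on all other batches and on the server's coins. The map used in this round is then fixed, and the final list is a function of this round's sum.

Consider the event that example $i$ has label $y$ and violates the distance bound. By the upper bound in (11), its probability can only increase if example $i$ is instead drawn from $\mathcal N(\mu_y,I)$ with label $y$.

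By the lower bound in (11), every other example comes from a mixture that puts weight $\alpha$ on this same distribution. Condition on which examples use that component, and on the values of the rest. Let $n'$ count the examples in the component, including $i$. By Chernoff's bound, $n'\ge\alpha n/2$ except with probability $e^{-\alpha(n-1)/8}$.

After translation by $\mu_y$, the sum satisfies Assumption 1 as a function of these $n'$ inputs. Its value of $\Lambda$ is at most $2\Lambda(L)/\alpha$. Apply Theorem 3(ii) and take a union bound. ∎

**Remark 7.** Let $n\to\infty$ with $d,T\le n^{O(1)}$, with $\log(nK)=o(d)$, and with $\alpha$ fixed. Take $L=2\log(nT)$. With probability $1-o(1)$, all candidates are at distance at least $(1-o(1))\sqrt d$ from all inputs in each of the following cases:

- $k$ is constant and $p=o(nd/\log^{2k+1}n)$;
- $k=o(\log n)$ and $p\le n^{1-\varepsilon}d$ for a fixed $\varepsilon>0$.

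The second case holds because $(8+8L/k)^{2k}=n^{o(1)}$.

A two-layer network of width $w$ has $p=O(wd)$. With a fixed polynomial activation and the square loss, recovering even one input therefore requires $w=\tilde\Omega(n)$, for any choice of weights. For these networks, this is the lower bound asked for in [3], at the scale that the parameter count predicts.

## 5 Tightness study

We compare Theorem 3 with three attacks. They adapt known ideas, and we include proofs in order to match our parameters.

### 5.1 The number of parameters

Let $\bar x$ denote the first $b\le d$ coordinates of $x$. The next result combines a standard dimension count [25] with simultaneous diagonalization [26]. Related identifiability results appear in [8].

**Proposition 8.** Let $k=2\ell+1$, let $n\le\binom{b+\ell}\ell$, and let $p=2nb+1$. For almost all $w_1,\dots,w_p\in\mathbb R^b$, the values

$$\Psi_j(X)=\sum_i(1+\langle w_j,\bar x_i\rangle)^k,\qquad j\in[p],$$

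almost surely determine the set $\{\bar x_1,\dots,\bar x_n\}$.

**Proof.** Put $f_{\bar X}(w)=\sum_i(1+\langle w,\bar x_i\rangle)^k$. Consider the tuples $(\bar X,\bar X',w_1,\dots,w_p)$ for which $f_{\bar X}-f_{\bar X'}$ is a nonzero polynomial vanishing at every $w_j$. They form a semialgebraic set of dimension at most $2nb+p(b-1)<pb$. Its projection to $(w_1,\dots,w_p)$ is a null set. Outside that set, $\Psi(X)$ determines $f_{\bar X}$, and hence all moments of the $\bar x_i$ of order at most $k$.

Let $\psi$ be a vector of $n$ distinct monomials of degree at most $\ell$. Let $\Phi$ have columns $\psi(\bar x_i)$. Since the monomials are linearly independent, $\Phi$ is almost surely invertible. The moments determine

$$M_0=\Phi\Phi^\top,\qquad M_a=\Phi\operatorname{diag}(x_{1a},\dots,x_{na})\Phi^\top\quad(a\in[b]).$$

The matrices $M_aM_0^{-1}$ are simultaneously diagonalizable, and their joint eigenvalues are the vectors $\bar x_i$. ∎

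Up to scale, $\Psi$ is the output-layer gradient of a two-layer network with zero output weights and all labels equal to $1$. A linear test along a recovered $\bar x_i$ scores $|\bar x_i|\approx\sqrt{p/(2n)}$. So the term $p/n$ in $\Lambda$ is needed. For $b=d$ and $n\le d^{O(1)}$, constant degree and $p=2nd+1$ reveal the entire batch.

### 5.2 The degree

The following attack is a polynomial version of the isolation attacks of [5, 6]. Let $\ell\ge2$ be even, let $k=\ell+1$, and put

$$\Psi(X)=\sum_ix_{i1}^\ell\,x_i\in\mathbb R^d.$$

Up to scale, this is the square-loss gradient in $w$ of the network $\langle w,x\rangle^k-\langle w',x\rangle^k$, at $w=w'=(1,0,\dots,0)$ and with all labels equal to $1$.

Obtain $u$ from $\Psi(X)$ by setting the first coordinate to zero and normalizing. Write $T_i=x_{i1}^2$, let $*$ be the index that maximizes $T_i$, and put $\omega=T_*^\ell/\sum_iT_i^\ell$. Given the first coordinates of the inputs, Gaussian regression gives

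$$\langle u,x_*\rangle\ \overset{d}{=}\ \sqrt\omega\,\chi_{d-1}+\sqrt{1-\omega}\,g,\tag{12}$$

where $\chi_{d-1}$ is a chi variable and $g$ is an independent standard normal.

**Proposition 9.** Let $n\to\infty$ with $\log n=o(d)$.

- **(i)** For large $n$, with probability at least $1/2$, we have $\omega\ge(\log n/\ell)^\ell/(4n)$.
- **(ii)** If $\ell\ge4\beta\log n$ for a fixed $\beta>1$, then

$$\mathbb E\big|\sqrt{d-1}\,u-x_*\big|^2\le\Big(\frac2{\beta-1}+o(1)\Big)d.$$

**Proof.** With probability $1-o(1)$, we have $\log n\le T_*\le4\log n$. Also $\mathbb E\,T_i^\ell=(2\ell-1)!!\le\ell^\ell$. Markov's inequality gives (i).

For (ii), let $U_i$ be the survival function of $\chi_1^2$ evaluated at $T_i$. The $U_i$ are independent and uniform, and $U_*$ is their minimum. By the Mills ratio bound, the hazard rate of $\chi_1^2$ is at most $1$ on $[1,\infty)$. On the event above, each $T_i\ge1$ therefore satisfies

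$$(T_i/T_*)^\ell\le e^{-\ell(T_*-T_i)/T_*}\le e^{-\beta(T_*-T_i)}\le(U_*/U_i)^\beta.$$

The terms with $T_i<1$ sum to at most $ne^{-\ell}=o(1)$.

Given $U_*$, the other $U_i$ are uniform on $(U_*,1)$. Hence

$$\mathbb E\sum_{i\ne*}(U_*/U_i)^\beta\le\frac{n-1}{\beta-1}\,\mathbb E\frac{U_*}{1-U_*}=\frac1{\beta-1}.$$

Since $1-\omega\le\min\{1,\sum_{i\ne*}(T_i/T_*)^\ell\}$, we get $\mathbb E(1-\omega)\le1/(\beta-1)+o(1)$.

Finally, use (12) with $\sqrt\omega\ge\omega$ and $\mathbb E\chi_{d-1}\ge\sqrt{d-2}$. The expected squared error is at most $\mathbb E\,T_*+2+2d\,\mathbb E(1-\omega)$, and $\mathbb E\,T_*=O(\log n)=o(d)$. ∎

By (i) and (12), with constant probability some example has squared score $\Omega\big(\frac pn(\log n/\ell)^\ell\big)$. So Theorem 3 must lose a power of $\log n/k$ that grows linearly in $k$. By (ii), the condition $k=o(\log n)$ in Remark 7 cannot be weakened to $k=O(\log n)$.

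### 5.3 Reusing a batch

Suppose the server may query one batch twice. It first learns all $\bar x_i$ by Proposition 8. A row of $\Phi^{-1}$ then gives a polynomial $\pi$ of degree at most $\ell$ that equals $1$ at one $\bar x_i$ and $0$ at the others. The second query $\sum_j\pi(\bar x_j)x_j$ returns $x_i$ exactly.

For $n=d$, $\ell=2$ and $b=\lceil\sqrt{2n}\rceil$, this uses $O(n^{3/2})\ll nd$ statistics of degree at most $5$. So Corollary 6 needs fresh batches.

## 6 Conclusion

For Gaussian data and low-degree networks, aggregation alone protects every example, even when the server chooses the weights and reads the gradient exactly. With $n$ and $d$ polynomially related and a sufficiently large constant degree, the threshold is $p=nd$ up to logarithms. The degree at which $O(d)$ parameters suffice to extract an example is $\Theta(\log n)$.

The guarantee concerns reconstruction and does not rule out membership inference. It does not cover ReLU or softmax networks, for which no guarantee uniform over the weights is possible [5, 6]. Two questions remain. The power of $\log n/k$ is about $2k$ in Theorem 3 and about $k$ in Proposition 9, and we do not know which is correct. Our construction of correlated batches also relies on Gaussian inputs, and general log-concave data would need another argument.
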